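\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dy}[1]{\lfloor #1\rfloor_2}

\title{Sharp Regret Analysis of Thompson Sampling\\ with Empirical and Other Singular Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
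\maketitle

\begin{abstract}
Thompson sampling is often run with a prior made of finitely many particles or produced by a generative model. Such a prior is typically singular with respect to the true one, so guarantees based on total variation or density ratios between priors do not apply. This paper determines the resulting regret up to logarithmic factors in two settings. (1) For Gaussian bandits with any fixed number $K\ge2$ of arms, Thompson sampling with the empirical measure of $N$ independent draws from the true prior has worst-case Bayesian regret $\widetilde\Theta(\sqrt T+TN^{-2/3})$ over $T$ rounds. Thus $\widetilde\Theta(T^{3/4})$ particles are necessary and sufficient for regret $\widetilde O(\sqrt T)$. The exponent does not depend on $K$, and the prior need not be regular. (2) For an arbitrary prior within $q$-Wasserstein distance $\veps\le K^{-1/2}$ of the truth, the worst-case regret is $\widetilde\Theta(\sqrt{KT}+T(\sqrt K\veps)^{\min\{1,2q/(q+2)\}})$, so the loss is linear in $\veps$ exactly when $q\ge2$. The Wasserstein upper bound follows from a general perturbation theorem that also covers linear bandits and episodic reinforcement learning.
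\end{abstract}

\section{Introduction}

Thompson sampling (TS) \cite{thompson} draws a parameter from the current posterior and acts as if the draw were the truth. Its Bayesian regret is well understood when the prior is correct \cite{russo,osband}. In applications the prior is often replaced by a finite set of particles \cite{zhou}, by an estimate from earlier tasks \cite{kveton,simchowitz}, or by a generative model \cite{hsieh}. The replacement may exclude the true parameter altogether, and then no amount of data repairs it. Since TS chooses its own data, a small error can also make it abandon the best action forever.

Let the unknown parameter $\theta$ have law $\mu$, and let TS use the prior $\nu$. We write $f_\theta(a)$ for the mean reward of action $a$, $V(\theta)=\max_af_\theta(a)$ for the optimal value, and $A_t$ for the action in round $t$. The Bayesian regret is
\[
\Reg_T(\mu,\nu):=\E\sum_{t=1}^T\big[V(\theta)-f_\theta(A_t)\big].
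\]
This article answers two questions about it. How large can the regret be when $\mu$ and $\nu$ are close only in Wasserstein distance? And when $\nu$ is the empirical measure of $N$ draws from $\mu$, in which case the algorithm is called \emph{particle TS}, how large must $N$ be?

Most of the existing theory needs the two priors to overlap. Russo and Van Roy \cite{russo} pay a factor $\|d\mu/d\nu\|_\infty$. Liu and Li \cite{liuli} obtain bounds of order $\sqrt{T/p}$ for a class of problems in which the true model has prior mass $p$. Simchowitz et al.\ \cite{simchowitz} show that a prior error of $\veps$ in total variation costs $O(\veps T^2)$. All of these are vacuous for mutually singular priors. One can instead compare the true and modelled laws of the rewards, as in \cite{cai}. This tolerates singular priors, but a shift of the means by $\veps$ is then charged at order $\veps T^{3/2}$, which gives nothing once the shift is detectable, at $T\approx\veps^{-2}$.

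Beyond that horizon, the closest work describes the limiting behavior of the posterior. Zhou et al.\ \cite{zhou} study which particles survive in particle TS, and Dai et al.\ \cite{dai} classify the long-run regimes of misspecified TS, including self-confirming ones. To our knowledge, neither question above had been answered. Guarantees for ensemble sampling \cite{lu} or for TS with added optimism \cite{zhang} concern different algorithms. Estimating the density of the prior, as in \cite{rimon}, requires smoothness and gives exponents that deteriorate with the dimension.

We measure the error in the prior with distances adapted to the problem. Garbuno-I\~nigo et al.\ \cite{ghhh}, extending \cite{sprungk}, bound the effect of a prior perturbation on a single Bayes update by absorbing the likelihood into the test functions and weighting the transport cost. We use both devices. Their constants involve the reciprocal of the evidence, which has no useful uniform lower bound over a long interaction. We therefore compare the two priors only for an initial period, whose length depends on the parameter. A separate argument shows that TS approximately retains the reward level that it has reached by then.

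\subsection{Main Contributions}

\begin{itemize}
\item Theorem~\ref{thm:wass} shows that the regret of TS is Lipschitz in the true parameter with respect to a weighted cost, whose weight is square integrable under $\nu$. It applies to any problem with sub-Gaussian confidence widths. The resulting $\W_q$ bounds have exponent $\min\{1,2q/(q+2)\}$. Theorem~\ref{thm:sharp} shows that, for $K$-armed bandits, they are optimal in $\veps$, $K$ and $T$ simultaneously, up to a factor $\log^2T$.

\item Theorem~\ref{thm:disc} bounds the regret in $K$-armed bandits by a discrepancy that only tests level sets of the likelihood and of the optimal value. For empirical priors this discrepancy is $O(K\log N/N)$, while the Wasserstein distance can be of order $N^{-1/K}$. Theorem~\ref{thm:particle} deduces the rate $\sqrt T+TN^{-2/3}$ for particle TS and proves a matching lower bound. The upper bound carries a factor $(K\log(KNT))^{O(K)}$, so this result is sharp for fixed $K$ only.
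\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} introduces the model and the two distances. Section~\ref{sec:theory} proves the perturbation theorems. Section~\ref{sec:app} applies them and proves the lower bounds.

\section{Decision Problems and Distances Between Priors}\label{sec:prelim}

Throughout, $T\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\mu(\psi)=\int\psi\,d\mu$, use $\vee$ and $\wedge$ for maximum and minimum, and let $\dy x$ be the largest integer power of two not exceeding $x$.

A \emph{decision problem} has standard Borel spaces of parameters, actions and observations. Under the parameter $\theta$, action $a$ produces an observation with density $p_{\theta,a}$ and has mean reward $f_\theta(a)\in[0,1]$. We fix a measurable choice $a(\theta)$ of optimal action. In round $t$, TS forms the posterior $\nu_t$ from $\nu$ and the first $t-1$ observations, draws $u_t\sim\nu_t$, and plays $A_t=a(u_t)$. If the evidence vanishes we set $\nu_t=\nu$. The draws, actions and observations before round $t$ generate $\F_t$.

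For fixed $\nu$, let $\E_\theta$ denote expectation when the true parameter is $\theta$, and set
\[
r_t(\theta)=V(\theta)-f_\theta(A_t),\qquad R_n(\theta)=\E_\theta\sum_{t\le n}r_t(\theta).
\]
Then $\Reg_T(\mu,\nu)=\mu(R_T)$. If $\theta\sim\mu$, the law of $\theta$ given $\F_t$ is the posterior $\mu_t$ formed from $\mu$, whichever prior the algorithm uses.

We compare parameters through the possibly asymmetric cost $d\ge0$ given by
\[
d(\theta,\theta')^2=\sup_a\Big\{|f_\theta(a)-f_{\theta'}(a)|^2\vee\log\int\frac{p_{\theta,a}^2}{p_{\theta',a}}\Big\}.
\]
For $q\in[1,\infty]$, let $\W_q(\mu,\nu)$ be the infimum of $\|d(\theta,\theta')\|_{L^q}$ over couplings of $\theta\sim\mu$ and $\theta'\sim\nu$.

The \emph{$K$-armed bandit}, with $K\ge2$, has $\theta\in[0,1]^K$, and arm $a$ returns a $\mathsf N(\theta_a,1)$ reward. Here $d(\theta,\theta')=\|\theta-\theta'\|_\infty$, so $\W_q$ is the usual Wasserstein distance. We generate the noise of every arm in advance, independently of $\theta$, and write $S_{a,k}$ for the sum of the first $k$ noise variables of arm $a$. The gaps are $\Delta_a=V(\theta)-\theta_a$. Let $n_a(t)$ and $m_a(t)$ be the count and empirical mean of arm $a$ before round $t$, with $m_a(t)=0$ for an unplayed arm. The likelihood is proportional to
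\[
L_t(u)=\exp\big(-\tfrac12\|u-m(t)\|_t^2\big)\le1,\qquad \|x\|_t^2:=\sum_an_a(t)x_a^2 .
\]
This suggests testing priors on the class $\mathcal B$ of sets
\[
\Big\{u:\ \sum_an_a(u_a-m_a)^2\le r,\ \ V(u)\ge v\Big\},\qquad n\in[0,\infty)^K,\ m\in\R^K,\ r,v\in\R .
\]
We define the \emph{likelihood discrepancy}
\[
\D(\mu,\nu):=\sup_{B\in\mathcal B}\ \big[\mu(B)-2\nu(B)\big]\vee\big[\nu(B)-2\mu(B)\big].
\]
It is at most the integral probability metric generated by $\mathcal B$. The factor $2$ allows empirical measures to converge at a rate close to $1/N$.

\section{Perturbation Theory for the Regret}\label{sec:theory}

We state an assumption on the decision problem in Section~\ref{sec:assume} and use it to treat Wasserstein perturbations in Section~\ref{sec:wass}. Section~\ref{sec:disc} treats perturbations in $\D$ and can be read independently.

\subsection{Assumptions on the Model}\label{sec:assume}

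The following is a sub-Gaussian form of the confidence bounds used to analyze correctly specified TS \cite{russo,osband}. It does not involve the priors, and we verify it for three models in Section~\ref{sec:app}.

\begin{assumption}\label{ass}
There are $\Gamma\ge1$ and nonnegative functions $s_t(\theta)$ and $w_t(\theta,a)$ of the history before round $t$ such that, for every policy, all $t\le T$, all parameters $\theta,u$ and all actions $a$:
\begin{enumerate}[label=(\roman*)]
\item (\emph{The truth fits the data}) $\E_\theta e^{s_t(\theta)}\le e$.
\item (\emph{Parameters that fit agree}) $|f_\theta(a)-f_u(a)|\le w_t(\theta,a)\sqrt{1+s_t(\theta)+s_t(u)}$.
\item (\emph{Widths shrink}) $w_t(\theta,a)$ is nonincreasing in $t$, and $\E_\theta\sum_{t\le T}w_t(\theta,A_t)^2\le\Gamma$.
\end{enumerate}
\end{assumption}

\subsection{Wasserstein Perturbations}\label{sec:wass}

\begin{theorem}\label{thm:wass}
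Under Assumption~\ref{ass}, for every prior $\nu$ there is a function $G\ge1$ with $\|G\|_{L^2(\nu)}\le C\sqrt\Gamma\log T$ such that
\[
|R_T(\theta)-R_T(\theta')|\le T\,\big[1\wedge G(\theta')\,d(\theta,\theta')\big]\qquad\text{for all }\theta,\theta'.
\]
Moreover, $\Reg_T(\nu,\nu)\le C\sqrt{\Gamma T\log T}$.
\end{theorem}

\begin{remark}
The weight is evaluated only at $\theta'$, so $\theta$ may lie outside the support of $\nu$. The inequality is a variant of the one that defines a Haj\l asz gradient \cite{hajlasz}.
\end{remark}

\begin{proof}
\emph{Step 1: two estimates in the correctly specified model.} Define
\[
M(\theta')^2=\E_{\theta'}\sum_{t\le T}r_t(\theta')^2,\qquad \Lambda_t(\theta')=\log\E_{\theta'}e^{s_t(u_t)}\ge0 .
\]
Let the true parameter be $\theta'\sim\nu$. As in \cite{russo}, $\theta'$ and $u_t$ are independent and identically distributed given $\F_t$. Hence $s_t(u_t)$ has the law of $s_t(\theta')$, and (i) with Jensen's inequality gives $\nu(\Lambda_t)\le1$.

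Put $e_t=f_{u_t}(A_t)-f_{\theta'}(A_t)$, so that $0\le r_t(\theta')=V(\theta')-V(u_t)+e_t$. The variable $(V(\theta')-V(u_t))_+$ has the same law as $(V(u_t)-V(\theta'))_+$, which is at most $|e_t|$. Therefore $\E r_t(\theta')^2\le4\E e_t^2$. Each of $s_t(\theta')$ and $s_t(u_t)$ exceeds $\log T$ with probability at most $e/T$, so (ii) gives
\[
\E e_t^2\le(1+2\log T)\,\E w_t(\theta',A_t)^2+2e/T .
\]
Summing and using (iii), we get $\nu(M^2)\le C\Gamma\log T$. Since $R_n\le\sqrt n\,M$ for $n\le T$, the last claim of the theorem follows.

With $H_T=\sum_{t\le T}1/t$, set
\[
G=2+3M+3\Big(\Gamma H_T\sum_{t\le T}\frac{3+\Lambda_t}{t}\Big)^{1/2}.
\]
This function has the required norm. Fix $\theta,\theta'$ and let $D=d(\theta,\theta')$. We may assume $0<D\le1$, as the other cases are immediate. Below, $M$, $\Lambda_t$ and $G$ are evaluated at $\theta'$.

\emph{Step 2: the first $n=T\wedge\lfloor D^{-2}\rfloor$ rounds.} Let $Z$ be the likelihood ratio of these rounds under $\theta$ relative to $\theta'$. Successive conditioning gives $\E_{\theta'}Z^2\le e^{nD^2}$, so $\E_{\theta'}(Z-1)^2\le2nD^2$. Also $|r_t(\theta)-r_t(\theta')|\le2D$. By the Cauchy--Schwarz inequality,
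\[
|R_n(\theta)-R_n(\theta')|\le2nD+\sqrt{2n}\,D\cdot\sqrt n\,M=nD(2+\sqrt2M).
\]
If $n=T$ we are done. Otherwise $T>D^{-2}$ and $n\ge D^{-2}/2$, so
\begin{equation}\label{eq:warm}
R_n(\theta)/n\le D(2+3M),\qquad R_T(\theta')/T\le DM .
\end{equation}
Both regrets are nonnegative, so it remains to prove $R_T(\theta)\le TDG$.

\emph{Step 3: the later rounds.} Let $t>n$, so that $t\ge2$ and $tD^2>1$. The relative entropy between the laws of $u_t$ and the preceding history, under $\theta$ and under $\theta'$, is at most $tD^2$. The Donsker--Varadhan inequality gives $\E_\theta s_t(u_t)\le tD^2+\Lambda_t$. Thus $Y_t=1+s_t(\theta)+s_t(u_t)$ satisfies
\[
\E_\theta Y_t\le2+tD^2+\Lambda_t\le tD^2(3+\Lambda_t).
\]
Since $A_t$ is optimal for $u_t$, we have $f_{u_t}(A_t)\ge f_{u_t}(A_i)$ for each $i<t$. Apply (ii) to both sides, use the monotonicity of the widths, and average over $i$:
\[
r_t(\theta)\le\frac1{t-1}\sum_{i<t}r_i(\theta)+\sqrt{Y_t}\Big(w_t(\theta,A_t)+\frac1{t-1}\sum_{i<t}w_i(\theta,A_i)\Big).
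\]
Let $\omega_t^2=\E_\theta w_t(\theta,A_t)^2$. By (iii), $\sum_t\omega_t^2\le\Gamma$, and the last average has $L^2$ norm at most $\sqrt{2\Gamma/t}$. Taking expectations,
\[
\frac{R_t(\theta)}t-\frac{R_{t-1}(\theta)}{t-1}
=\frac1t\Big(\E_\theta r_t(\theta)-\frac{R_{t-1}(\theta)}{t-1}\Big)
\le D\sqrt{\frac{3+\Lambda_t}t}\Big(\omega_t+\sqrt{\frac{2\Gamma}t}\Big).
\]
Summing over $n<t\le T$ and using Cauchy--Schwarz and \eqref{eq:warm} gives $R_T(\theta)/T\le DG$.
\end{proof}

Define $\alpha_q=2q/(q+2)$ for $1\le q\le2$, and $\alpha_q=1$ for $2\le q\le\infty$.

\begin{corollary}\label{cor:wass}
Under Assumption~\ref{ass}, for all priors $\mu,\nu$ and all $q\in[1,\infty]$,
\[
|\Reg_T(\mu,\nu)-\Reg_T(\nu,\nu)|\le CT\big(\sqrt\Gamma\,\log T\;\W_q(\mu,\nu)\big)^{\alpha_q}.
\]
\end{corollary}

\begin{proof}
Since $\W_q$ increases with $q$, we may assume $q\le2$. Integrate Theorem~\ref{thm:wass} against a coupling. Then use $1\wedge x\le x^{\alpha_q}$ and H\"older's inequality with $1/\alpha_q=1/2+1/q$.
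\end{proof}

\subsection{Perturbations in the Likelihood Discrepancy}\label{sec:disc}

A Wasserstein distance asks for the same accuracy in every coordinate. TS needs much less, because it usually stops playing a bad arm once it has a rough estimate of its mean. The next theorem exploits this.

\begin{theorem}\label{thm:disc}
In the $K$-armed bandit, suppose that $\D(\mu,\nu)\le\tau$ for some $\tau\in(0,1/2]$. Then
\[
\Reg_T(\mu,\nu)\le C\sqrt{KT\log(KT/\tau)}+\big(K\log(KT/\tau)\big)^{CK}\,T\,\tau^{2/3}.
\]
\end{theorem}

\begin{remark}
Up to logarithmic factors, the exponent arises as follows. Until TS has identified an arm with gap at most $g$, its data locate $\theta$ in one of $J/g$ cells, except with probability $J^{-2}$. The cells that $\nu$ fails to represent have total mass $\tau J/g$. Balancing the two gives probability $(\tau/g)^{2/3}$ of losing $g$ per round.
\end{remark}

We prepare the proof with four lemmas. Let $\theta\sim\mu$ and put
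\[
\lambda=16\log(KT/\tau),\qquad\beta=36K\lambda,\qquad\eta=\frac1{8\sqrt{K\lambda}},\qquad\xi_a=\max_{k\le T}\frac{|S_{a,k}|}{\sqrt k}.
\]
Let $\G$ be the event that $\xi_a^2\le\lambda$ for all $a$ and $L_t(u_t)\ge e^{-\lambda/4}\nu(L_t)$ for all $t\le T$. Since $\nu_t(L_t<x\,\nu(L_t))\le x$ for every $x>0$,
\[
\PP(\G^c)\le2KTe^{-\lambda/2}+Te^{-\lambda/4}\le\delta:=\tau/(KT).
\]

Write $y_t(v)=\mu(L_t\one\{V\ge v\})$. The superlevel sets of $\psi=L_t\one\{V\ge v\}$ at levels in $(0,1]$ belong to $\mathcal B$. Integrating over the levels gives $\mu(\psi)\le2\nu(\psi)+\tau$ and $\nu(\psi)\le2\mu(\psi)+\tau$. The case $v=0$ covers $\psi=L_t$. If $y_t(v)\ge2\tau$, it follows that $\nu(\psi)\ge y_t(v)/4$ and $\nu(L_t)\le\frac52\mu(L_t)$. Hence
\begin{equation}\label{eq:compare}
y_t(v)\ge2\tau\quad\Longrightarrow\quad\nu_t(V\ge v)\ge\tfrac1{10}\,\mu_t(V\ge v)\ \text{ and }\ \nu(L_t)\ge\tau/2 .
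\end{equation}
Let $\kappa$ be the first round $t$ with $y_t(V(\theta))<2\tau$. Before round $\kappa$, \eqref{eq:compare} applies to every $v\le V(\theta)$.

Set $b_a(t)=\sqrt{\lambda/n_a(t)}\in(0,\infty]$, and note that $\tau/2\ge e^{-\lambda/4}$. On $\G$, in any round $t\le T$ with $\nu(L_t)\ge\tau/2$, we therefore have $\|u_t-m(t)\|_t^2\le\lambda$. So both $\theta_a$ and $u_{t,a}$ are within $b_a(t)$ of $m_a(t)$, and
\begin{equation}\label{eq:conf}
\theta_a-2b_a(t)\le V(u_t)\le\theta_{A_t}+2b_{A_t}(t)\qquad\text{for every arm }a.
\end{equation}
In particular, this holds on $\G$ for all $t\le T$ with $t<\kappa$.

\subsubsection{Rounds in which the posteriors are comparable}

\begin{lemma}\label{lem:early}
$\E\big[\one_\G\sum_{t\le T,\,t<\kappa}\Delta_{A_t}\big]\le C\sqrt{KT\lambda}$.
\end{lemma}

\begin{proof}
Let $\ell_t=0\vee\max_a(m_a(t)-b_a(t))$ and $x_t=1\wedge2b_{A_t}(t)$. On $\G\cap\{\nu(L_t)\ge\tau/2\}$ we have $0\le V(u_t)-\ell_t\le x_t$. By \eqref{eq:conf}, we also have $\Delta_{A_t}\le(V(\theta)-\ell_t)_++x_t$ there. Next,
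\[
\one\{t<\kappa\}(V(\theta)-\ell_t)_+\le\int_{\ell_t}^\infty\one\{V(\theta)\ge v\}\,\one\{y_t(v)\ge2\tau\}\,dv .
\]
Conditioning on $\F_t$ and using \eqref{eq:compare}, the expectation of the right side is at most
\[
10\,\E\big[\one\{\nu(L_t)\ge\tau/2\}(V(u_t)-\ell_t)_+\big]\le10\,\E x_t+10\delta .
\]
Finally, $\sum_{t\le T}x_t\le(K\wedge T)+4\sqrt{KT\lambda}$.
\end{proof}

TS can play a suboptimal arm many times if the prior makes a better arm unlikely. We next show that the probabilities of several such delays multiply.

A \emph{pattern} is a list $(a_i,k_i,\gamma_i)_{i\le j}$ of distinct arms $a_i$ and powers of two $k_i\in[1,T]$ and $\gamma_i\in(0,1]$, such that
\[
\gamma_i\ge16(b_i+b_{i+1}),\qquad\text{where } b_i:=\sqrt{\lambda/k_i}\text{ and }b_{j+1}:=0 .
\]
Its \emph{weight} is $\prod_i\gamma_i\sqrt{k_i}$. Each factor is at least $1$, and the empty pattern has weight $1$. The pattern is \emph{present} in round $t$ if
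\[
n_{a_i}(t)\ge2k_i\quad\text{and}\quad\theta_{a_{i+1}}-\theta_{a_i}\ge\gamma_i\qquad\text{for all }i\le j,
\]
where $\theta_{a_{j+1}}$ means $V(\theta)$. Once present, a pattern remains present. Since $\gamma_i\ge T^{-1/2}$, there are at most $\beta^{CK}$ patterns.

\begin{lemma}\label{lem:chain}
Let $J\ge1$. The probability that $\G$ holds and some pattern of weight greater than $J$ is present in round $\kappa\wedge T$ is at most $\beta^{CK}(J^{-2}+\tau)$.
\end{lemma}

\begin{proof}
Fix a nonempty pattern, and let $\mathcal E$ be the event that $\G$ holds and this pattern is present in round $\kappa\wedge T$. Let $\bar m_i$ be the mean of the first $k_i$ rewards of arm $a_i$, and define
\[
v_i=\bar m_i+\gamma_i/2,\qquad p_i=\frac{5140\,K\lambda}{k_i\gamma_i^2}.
\]
Let $\sigma_i$ be the first $t$ with $n_{a_i}(t)=k_i$, and let $\sigma_i'$ be the first $t\ge\sigma_i$ with $\mu_t(V\ge v_i)\le p_i$. These are stopping times, and $v_i$ is known at time $\sigma_i$.

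On $\mathcal E$, let $t_i$ be the round in which $a_i$ is played for the $2k_i$-th time. Then $\sigma_i+k_i-1\le t_i<\kappa\wedge T$. Since $|\bar m_i-\theta_{a_i}|\le b_i$, on $\mathcal E$ we have
\begin{equation}\label{eq:levels}
v_i\le V(\theta)\ \ (i\le j),\qquad v_i\le\bar m_{i+1}-b_{i+1}\ \ (i<j).
\end{equation}
Applying \eqref{eq:conf} in round $t_i$ gives
\begin{equation}\label{eq:still}
\theta_a-2b_a(t_i)\le\theta_{a_i}+2b_i\qquad\text{for every arm }a.
\end{equation}
Taking $a=a_{i+1}$ shows that $n_{a_{i+1}}(t_i)<k_{i+1}$. Hence $t_i<\sigma_{i+1}$ for $i<j$.

We now count optimistic draws, in the manner of \cite{agrawal}. On $\mathcal E$, suppose that $t\le t_i$, $V(u_t)\ge v_i$, and the arm $a=A_t$ has $b_a(t)\le\gamma_i/16$. Then \eqref{eq:conf} gives
\[
\theta_a-2b_a(t_i)\ge v_i-\gamma_i/4\ge\theta_{a_i}+\gamma_i/4-b_i>\theta_{a_i}+2b_i,
\]
contradicting \eqref{eq:still}. So every round $t\le t_i$ with $V(u_t)\ge v_i$ uses an arm whose count is below $256\lambda/\gamma_i^2$. There are at most $257K\lambda/\gamma_i^2=k_ip_i/20$ such rounds.

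If in addition $\sigma_i'>t_i$, then \eqref{eq:compare} and \eqref{eq:levels} give $\nu_t(V\ge v_i)\ge p_i/10$ in each of the $k_i$ rounds starting at $\sigma_i$. The process
\[
\exp\sum_{\sigma_i\le t\le n}\Big[(1-e^{-1})\,\nu_t(V\ge v_i)-\one\{V(u_t)\ge v_i\}\Big]
\]
is a nonnegative supermartingale in $n$ that starts at $1$. On $\mathcal E\cap\{\sigma_i'>t_i\}$ it reaches $e^{k_ip_i/100}\ge e^\lambda$. Thus $\PP(\mathcal E,\sigma_i'>t_i)\le e^{-\lambda}\le\delta$.

Consider the events
\[
E_i=\{\sigma_1'<\dots<\sigma_i'\le T,\ \text{and } v_l\le\bar m_{l+1}-b_{l+1}\text{ for all }l<i\}\in\F_{\sigma_i'} .
\]
We have shown that $\PP(\mathcal E)\le\PP(E_j,V(\theta)\ge v_j)+K\delta$. By the definition of $\sigma_i'$,
\[
\PP(E_i,V(\theta)\ge v_i)\le(1\wedge p_i)\,\PP(E_i).
\]
On $E_{i+1}\cap\G$ we have $V(\theta)\ge\bar m_{i+1}-b_{i+1}\ge v_i$, so $\PP(E_{i+1})\le\PP(E_i,V(\theta)\ge v_i)+\delta$. By induction, $\PP(\mathcal E)\le\prod_ip_i+2K\delta$. For a pattern of weight greater than $J$ this is at most $(CK\lambda)^KJ^{-2}+\tau$. A union bound over patterns completes the proof.
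\end{proof}

\subsubsection{Cells of small mass}

Call $g$ a \emph{scale} if it is a power of two in $(T^{-1/2}/2,1]$. Fix a scale, and let $\zeta_g$ be the first round $t$ in which some arm with $\Delta_a\le g$ has $n_a(t)\ge\beta/g^2$. Set
\[
z_a(t)=n_a(t)^{-1/2}\wedge(\Delta_a+g),\qquad\rho_a(t)=\eta\dy{z_a(t)},\qquad X=\tfrac12\sum_a(\xi_a^2\wedge\lambda).
\]
Let $Q_t$ be the half-open cell containing $\theta$ in the grid $\prod_a\rho_a(t)\mathbb Z$. Call round $t$ \emph{sparse} if
\[
\mu\big(Q_t\cap\{V\ge V(\theta)\}\big)<2\tau e^{2K+X}.
\]
Let $B_g$ be the event that some round $t\le\zeta_g\wedge T$ is sparse.

\begin{lemma}\label{lem:sparse}
On $\G\setminus B_g$ we have $\kappa>\zeta_g\wedge T$. Moreover, $\PP(\G\cap B_g)\le\beta^{CK}(\tau/g)^{2/3}$.
\end{lemma}

\begin{proof}
On $\G$, every $u\in Q_t$ satisfies $n_a(t)(u_a-m_a(t))^2\le(\xi_a+\eta)^2\le\xi_a^2+3$. So $L_t\ge e^{-2K-X}$ on $Q_t$, and $y_t(V(\theta))\ge2\tau$ in every round $t\le T$ that is not sparse. This proves the first claim. It also shows that on $\G\cap B_g$ the first sparse round is at most $\kappa$.

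For the second claim we may assume $\tau\le g$. Put $J=(g/\tau)^{1/3}\ge1$. We consider a round $t\le\zeta_g\wedge T$ and drop $t$ from the counts and meshes.

\emph{Step 1: extracting a pattern.} We use a Vitali selection. Give arm $a$ the closed interval $I_a$ with center $\theta_a$ and radius $64\sqrt{\lambda/n_a}$. Go through the arms in order of decreasing count. Keep $a$ if $I_a$ does not contain $V(\theta)$ and is disjoint from all intervals kept so far. List the kept arms as $a_1,\dots,a_j$ in order of increasing mean, and set
\[
k_i=\dy{n_{a_i}/2},\qquad\gamma_i=\dy{\theta_{a_{i+1}}-\theta_{a_i}} .
\]
A kept interval has radius less than $1$, so $k_i\ge1$. Since $n_{a_i}<4k_i$, its radius is at least $32b_i$. Disjointness then gives $\gamma_i\ge16(b_i+b_{i+1})$. We have obtained a pattern that is present in round $t$.

\emph{Step 2: assigning parents.} Put $F_{a_i}=32\sqrt\beta\,\gamma_i\sqrt{k_i}$ for kept arms, and $F_a=32\sqrt\beta$ for the others. We give each arm a \emph{parent}. A parent is either the root, with value $V(\theta)$ and mesh $g$, or a kept arm $a'$, with value $\theta_{a'}$ and mesh $\rho_{a'}$. We choose it so that
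\begin{equation}\label{eq:parent}
|\theta_a-\text{value of the parent}|+\text{mesh of the parent}\le F_az_a .
\end{equation}
If $\Delta_a+g\le32\sqrt{\beta/n_a}$, the root works. This case includes every arm with $\Delta_a\le g$, because such an arm has $n_a\le2\beta/g^2$ when $t\le\zeta_g$. It also includes every arm with $\Delta_a>g$ and $V(\theta)\in I_a$.

Every remaining arm has $z_a=n_a^{-1/2}$, $\Delta_a>g$ and $V(\theta)\notin I_a$. There are three cases.
\begin{itemize}
\item If $a$ was not kept, choose a kept arm with at least as large a count whose interval meets $I_a$. The left side of \eqref{eq:parent} is at most $192\sqrt{\lambda/n_a}\le F_az_a$.
\item If $a=a_i$ with $i<j$, choose $a_{i+1}$. The left side is at most $3\gamma_i\le6\gamma_i\sqrt{k_i}\,z_a$.
\item If $a=a_j$, choose the root. The left side is at most $2\Delta_a\le8\gamma_j\sqrt{k_j}\,z_a$.
\end{itemize}
The parent relation forms a tree.

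\emph{Step 3: counting cells.} There are at most $\beta^{CK}$ choices of the pattern, the tree and the mesh vector $\rho$. Fix one whose pattern has weight at most $J$. There are at most $2/g$ choices for the grid interval of length $g$ containing $V(\theta)$. Given the grid interval of its parent, \eqref{eq:parent} and $z_a\le2\rho_a/\eta$ leave at most $6F_a/\eta$ choices for the grid interval of $\theta_a$. Multiplying along the tree, we obtain a deterministic family $\mathcal Q$ of cells with
\[
|\mathcal Q|\le\beta^{CK}J/g,
\]
which contains $Q_t$ whenever $t\le\zeta_g\wedge T$ and the extracted pattern has weight at most $J$.

\emph{Step 4: the probability bound.} For a fixed cell $Q$ and $x>0$, the set of $\theta\in Q$ with $\mu(Q\cap\{V\ge V(\theta)\})<x$ has $\mu$-measure at most $x$. Also, $X$ is independent of $\theta$. Apply Steps 1--3 to the first sparse round. By Lemma~\ref{lem:chain} and a union bound over $\mathcal Q$,
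\begin{equation}\label{eq:balance}
\PP(\G\cap B_g)\le\beta^{CK}(J^{-2}+\tau)+2\tau e^{2K}|\mathcal Q|\,\E e^X .
\end{equation}
To bound $\E e^X$, cover $[1,T]$ by at most $\lambda^2$ intervals whose endpoints have ratio $1+1/\lambda$. The Gaussian maximal inequality on each interval gives, for $0\le x\le\sqrt\lambda$,
\[
\PP(\xi_a\ge x)\le2\lambda^2\exp\Big(-\frac{x^2}{2(1+1/\lambda)}\Big)\le4\lambda^2e^{-x^2/2}.
\]
Integrating gives $\E e^{(\xi_a^2\wedge\lambda)/2}\le3\lambda^3$, and so $\E e^X\le(3\lambda^3)^K$ by independence. Since $J^{-2}=\tau J/g=(\tau/g)^{2/3}\ge\tau$, the claim follows from \eqref{eq:balance}.
\end{proof}

\subsubsection{Rounds after a good arm is found}

After round $\zeta_g$ the two posteriors may be very different. The next lemma shows that TS nevertheless keeps earning a nearly optimal reward.

\begin{lemma}\label{lem:late}
On $\G\setminus B_g$, if $\zeta_g\le T$ then $\sum_{t=\zeta_g}^T\Delta_{A_t}\le K4^KgT$.
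\end{lemma}

\begin{proof}
Evaluate $z_a$ and $\rho_a$ in round $\zeta_g$. The ellipsoid $U=\{u:\sum_a(u_a-\theta_a)^2/\rho_a^2\le K\}$ belongs to $\mathcal B$ and contains $Q_{\zeta_g}$. That round is not sparse, so $\mu(U)\ge2\tau$ and $\nu(U)\ge\tau/2$.

At most $K-1$ gaps are nonzero. So there is $h\in\{g,4g,\dots,4^{K-1}g\}$ such that no gap lies in $(h,4h]$. Call an arm \emph{good} if $\Delta_a\le h$, and \emph{bad} otherwise. Let $n_*(t)$ be the largest count of a good arm. It is nondecreasing, and $h^2n_*(t)\ge\beta$ for $t\ge\zeta_g$. We prove by induction on $t\in[\zeta_g,T+1]$ that every bad arm satisfies
\begin{equation}\label{eq:invariant}
n_a(t)=n_a(\zeta_g)\qquad\text{or}\qquad n_a(t)\le1+4h^2n_*(t)/\Delta_a^2 .
\end{equation}

Assume this in a round $t\le T$. Then $n_a(t)z_a^2\le8h^2n_*(t)$ for every arm. For a good arm this follows from $z_a\le2h$. For a bad arm it follows from $n_a(\zeta_g)z_a^2\le1$ in the first case of \eqref{eq:invariant}, and from $z_a\le\frac54\Delta_a$ in the second. Consequently, for $u\in U$,
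\[
\|u-\theta\|_t^2\le K\max_an_a(t)\rho_a^2\le8K\eta^2h^2n_*(t)\le h^2n_*(t)/4 .
\]
On $\G$ we have $L_t(u_t)\ge e^{-\lambda/4}\nu(U)\inf_UL_t\ge e^{-\lambda/2}\inf_UL_t$ and $\|\theta-m(t)\|_t\le\sqrt{K\lambda}$. The triangle inequality yields
\[
\|u_t-\theta\|_t\le\sqrt\lambda+2\sqrt{K\lambda}+\tfrac12h\sqrt{n_*(t)}\le h\sqrt{n_*(t)} .
\]
The coordinate of the most played good arm now gives $V(u_t)\ge V(\theta)-2h$. If $A_t=a$ is bad, then $u_{t,a}-\theta_a\ge\Delta_a-2h\ge\Delta_a/2$, so $n_a(t)\le4h^2n_*(t)/\Delta_a^2$. This proves \eqref{eq:invariant} for $t+1$.

From round $\zeta_g$ on, good arms contribute at most $hT$ to the regret. Each bad arm contributes at most $1+4h^2T/\Delta_a\le2hT$, where we used $hT\ge g^2T\ge\beta$. The total is at most $2KhT\le K4^KgT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
The event $\G^c$ contributes at most $\delta T\le1$, and Lemma~\ref{lem:early} handles the rounds before $\kappa$. Suppose that $\G$ holds and $\kappa\le T$. For the smallest scale $g$ we have $\zeta_g>T$, so $B_g$ occurs by Lemma~\ref{lem:sparse}. Let $g$ now be the largest scale for which $B_g$ occurs.

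If $g=1$, the regret from round $\kappa$ on is at most $gT$. Otherwise $B_{2g}$ fails, so $\zeta_{2g}<\kappa$ by Lemma~\ref{lem:sparse}. Lemma~\ref{lem:late} then bounds this regret by $2K4^KgT$. Its expectation is therefore at most
\[
2K4^KT\sum_gg\,\PP(\G\cap B_g)\le\beta^{CK}\,T\tau^{2/3}\sum_gg^{1/3}.
\]
The last sum is at most $5$.
\end{proof}

\section{Applications}\label{sec:app}

We first show that Corollary~\ref{cor:wass} is sharp for $K$-armed bandits. We then determine the rate of particle TS, and finally treat linear bandits and reinforcement learning. Both lower bounds are quantitative instances of the self-confirming behavior described in \cite{zhou,dai}: playing a suboptimal arm produces evidence against the only parameters that would lead TS away from it.

We also use the classical lower bound argument of \cite{auer}. For $T\ge K$, give a uniformly random arm the mean $\Delta=\frac12\sqrt{K/T}$ and give the other arms mean zero. By Pinsker's inequality, any algorithm plays the best arm at most $T/K+\frac12T\Delta\sqrt{T/K}\le3T/4$ times on average. Its Bayesian regret is therefore at least
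\begin{equation}\label{eq:classical}
\sqrt{KT}/8 .
\end{equation}

\subsection{Bandits with a Wasserstein Error in the Prior}

\begin{theorem}\label{thm:sharp}
In the $K$-armed bandit, let $T\ge K$, $q\in[1,\infty]$ and $\veps>0$. Put $x=1\wedge\sqrt K\veps$. Then
\[
c\big(\sqrt{KT}+Tx^{\alpha_q}\big)\le\sup_{\W_q(\mu,\nu)\le\veps}\Reg_T(\mu,\nu)\le C\big(\sqrt{KT}+Tx^{\alpha_q}\big)\log^2T .
\]
\end{theorem}

\begin{proof}
For the upper bound, let $\ell=\log(2KT)$ and take
\[
s_t(\theta)=\frac1{4\ell}\max_an_a(t)(m_a(t)-\theta_a)^2,\qquad w_t(\theta,a)=\sqrt{\frac{8\ell}{1\vee n_a(t)}} .
\]
Summing over arms and counts gives $\E_\theta e^{\ell s_t(\theta)}\le\sqrt2KT$, so (i) follows from Jensen's inequality. Condition (ii) follows from the triangle inequality, and (iii) holds with $\Gamma=CK\log^2T$. Now apply Theorem~\ref{thm:wass}, Corollary~\ref{cor:wass} and $\Reg_T\le T$.

For the lower bound, take $p\in(0,1/2]$ and $D>0$ with $KD^2\le p$, and set
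\[
n=\frac{10^5p}{KD^2},\qquad\Delta=\frac1{8\sqrt n},\qquad\theta^1=(\tfrac12,\tfrac12-\Delta,\dots,\tfrac12-\Delta).
\]
For $a\ge2$, obtain $\bar\theta^a$ from $\theta^1$ by raising coordinate $a$ to $\frac12+\Delta$. Obtain $\theta^a$ from $\bar\theta^a$ by lowering coordinate $1$ to $\frac12-D$. Both priors give mass $1-p$ to $\theta^1$. The prior $\mu$ spreads the remaining mass evenly over the $\bar\theta^a$, and $\nu$ spreads it evenly over the $\theta^a$. Then $\W_q(\mu,\nu)\le Dp^{1/q}$. For each $a\ge1$, TS plays arm $a$ exactly when it draws $\theta^a$.

Fix $a\ge2$, and suppose first that the truth is $\theta^1$. Then
\[
\nu_t(\theta^a)\le\frac{4p}K\,Z_{n_1(t)}Z'_{n_a(t)}\,\nu_t(\theta^1),\qquad Z_k=e^{-DS_{1,k}-kD^2/2},\quad Z_k'=e^{2\Delta S_{a,k}-2k\Delta^2}.
\]
Both $\sqrt{Z_k}\,e^{kD^2/8}$ and $Z_k'$ are martingales with mean one. By Ville's inequality, with probability at least $3/4$ both stay below $8$ forever. Condition on any realization of the noise with this property. The expected number of plays of arm $a$ is then at most
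\[
\frac{32p}K\,\E\sum_t\one\{A_t=1\}Z_{n_1(t)}\le\frac{32p}K\sum_{k\ge0}64e^{-kD^2/4}\le\frac{10240\,p}{KD^2}\le\frac n8 .
\]
So under $\theta^1$, arm $a$ is played at most $n$ times with probability at least $5/8$.

This event depends on the rewards of arm $a$ only through the first $\lfloor n\rfloor$ of them. By Pinsker's inequality, its probability under $\bar\theta^a$ is at least $5/8-\Delta\sqrt n=1/2$. If $n\le T/2$, it follows that $\Reg_T(\mu,\nu)\ge p\Delta T/4$. If $n>T/2$, then $p\Delta T\le\sqrt T$. Together with \eqref{eq:classical}, applied with equal priors, this shows that the supremum is at least
\[
c\big(\sqrt{KT}+TD\sqrt{pK}\big)\qquad\text{whenever }Dp^{1/q}\le\veps .
\]
For $q<2$, choose $p=x^{\alpha_q}/2$ and $D=\sqrt{p/K}$, so that $Dp^{1/q}=p^{1/\alpha_q}/\sqrt K\le\veps$. For $q\ge2$, choose $p=1/2$ and $D=x/(2\sqrt K)$.
\end{proof}

\subsection{Thompson Sampling with Empirical Priors}

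Let $\hat\mu_N$ be the empirical measure of $N$ independent draws from $\mu$, independent of the true parameter.

\begin{theorem}\label{thm:particle}
In the $K$-armed bandit, let $T\ge K$, $N\ge1$ and $\ell=\log(KNT)$. Then
\[
c\big(\sqrt{KT}+TN^{-2/3}\big)\le\sup_\mu\ \E\Reg_T(\mu,\hat\mu_N)\le C\sqrt{KT\ell}+(K\ell)^{CK}\,TN^{-2/3},
\]
where the supremum is over all probability measures on $[0,1]^K$.
\end{theorem}

\begin{remark}
For fixed $K$, it follows that $\widetilde\Theta(T^{3/4})$ particles are necessary and sufficient for worst-case regret $\widetilde O(\sqrt T)$. By comparison, approximating the uniform prior to Wasserstein accuracy $T^{-1/2}$ takes order $T^{K/2}$ particles.
\end{remark}

For the upper bound we recall the relative deviation inequalities of Vapnik and Chervonenkis.

\begin{proposition}[{\cite[Thm.~5.1]{bbl}}]\label{prop:vc}
Suppose that a class of sets picks out at most $\mathsf s$ subsets of any $2N$ points. Let $\delta\in(0,1)$ and $\tau=4\log(4\mathsf s/\delta)/N$. With probability at least $1-2\delta$, every set $B$ in the class satisfies
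\[
\mu(B)-\hat\mu_N(B)\le\sqrt{\tau\mu(B)},\qquad\hat\mu_N(B)-\mu(B)\le\sqrt{\tau\hat\mu_N(B)} .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:particle}]
\emph{Upper bound.} The quadratic constraints defining $\mathcal B$ are sign conditions on a linear space of functions of dimension $2K+1$, and the sets $\{V\ge v\}$ are nested. By Sauer's lemma we may take $\mathsf s=(2N+1)^{2K+2}$. Apply Proposition~\ref{prop:vc} with $\delta=1/(2N)$, and use $\sqrt{\tau y}\le(\tau+y)/2$. With probability at least $1-1/N$,
\[
\D(\mu,\hat\mu_N)\le\tau,\qquad\text{where }1/N\le\tau\le CK\log(2N)/N .
\]
The exceptional event contributes at most $T/N$. If $\tau\le1/2$, apply Theorem~\ref{thm:disc}. Otherwise the claimed bound exceeds $T$.

\emph{Lower bound.} By \eqref{eq:classical}, it suffices to find a prior with regret at least $cTN^{-2/3}$. Let $D=N^{-1/3}$ and $p=c_0D^2$, where $c_0\le1/2$ is a small absolute constant. Under $\mu$, let $\theta_1$ be uniform on $[\frac14,\frac12]$, let $\theta_2$ be an independent Bernoulli$(p)$ variable, and let all other coordinates vanish. Call a particle \emph{high} if its second coordinate is $1$, and \emph{low} otherwise. High particles recommend arm $2$, and low particles recommend arm $1$.

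With probability $p/2$ we have $\theta_2=1$ and $\theta_1\in[\frac5{16},\frac7{16}]$. Fix such a $\theta$. We show that arm $2$ is never played with probability at least $1/2$, which gives Bayesian regret at least $pT/8$. If $N$ is below an absolute constant $N_0\ge64$, this holds for small $c_0$ because with probability at least $1-Np$ there is no high particle. Assume $N\ge N_0$.

Let $x_i$ be the first coordinate of particle $i$ minus $\theta_1$, and write $S_t=S_{1,t}$. If the first $t$ rounds all use arm $1$, particle $i$ has posterior weight proportional to $\exp(x_iS_t-tx_i^2/2)$. Let $\mathsf H_t$ and $\mathsf L_t$ be the sums of these quantities over the high and the low particles. Let $\Omega$ be the intersection of the following three events.
\begin{enumerate}[label=(\alph*)]
\item No high particle has $|x_i|<D$. This fails with probability at most $8NpD=8c_0$.
\item For every power of two $\rho\in[D/8,1/16]$, each of $[-\rho,0]$ and $[0,\rho]$ contains $x_i$ for at least $N\rho$ low particles. Each count has mean at least $2N\rho$. By the Chernoff bound, this fails with probability at most $\sum_\rho2e^{-N\rho/4}\le1/10$ if $N_0$ is large.
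\item $S_t^2/t\le C_1+\frac12|\log(tD^2)|$ for all $t\ge1$. On the block $tD^2\in[2^j,2^{j+1})$, $j\in\mathbb Z$, the Gaussian maximal inequality bounds the failure probability by $2e^{-C_1/4}2^{-(|j|-1)/8}$. The sum is at most $1/10$ for a large absolute constant $C_1$.
\end{enumerate}
On $\Omega$, take $\rho=\dy{(t^{-1/2}/16)\vee(D/4)}$ in (b), and use the side on which $x_iS_t\ge0$. This gives
\[
\mathsf L_t\ge N\rho\,e^{-t\rho^2/2}\ge cNt^{-1/2}e^{-tD^2/32}.
\]
Put $\phi(s)=(s\vee s^{-1})^{1/2}$. From $x_iS_t\le S_t^2/t+tx_i^2/4$, (a) and (c), we get
\[
\mathsf H_t\le e^{C_1}\phi(tD^2)\,e^{-tD^2/8}\sum_{i\text{ high}}e^{-tx_i^2/8}.
\]
The last sum has expectation at most $CNp\,t^{-1/2}$. Therefore
\[
\E\Big[\one_\Omega\sum_{t\ge1}\frac{\mathsf H_t}{\mathsf L_t}\Big]\le Cp\sum_{t\ge1}\phi(tD^2)e^{-3tD^2/32}\le\frac{Cp}{D^2}=Cc_0 .
\]
Given the particles and the noise, the probability that arm $2$ is first played in round $t+1$ is at most $\mathsf H_t/\mathsf L_t$. It is played in round $1$ with probability $p$. So the probability that it is ever played is at most $p+8c_0+1/5+Cc_0$, which is below $1/2$ for small $c_0$.
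\end{proof}

\subsection{Linear Bandits, Reinforcement Learning and Generative Priors}

We verify Assumption~\ref{ass} for two further models.

\paragraph{Linear bandits.} Let parameters and actions lie in the unit ball of $\R^m$, with $f_\theta(a)=\langle\theta,a\rangle\in[0,1]$ and standard Gaussian noise. Then $d(\theta,\theta')\le\|\theta-\theta'\|_2$. Let $\Sigma_t=I+\sum_{i<t}A_iA_i^\top$, and let $\hat\theta_t$ be the corresponding ridge estimate. By \cite[Thm.~2 and Lem.~11]{abbasi},
\[
\|\hat\theta_t-\theta\|_{\Sigma_t}\le1+\sqrt{m\log(1+T)+2x}
\]
with probability at least $1-e^{-x}$, and $\sum_{t\le T}\|A_t\|_{\Sigma_t^{-1}}^2\le2m\log(1+T)$ always. For a large absolute constant $C_2$ we can therefore take
\[
s_t(\theta)=\frac{\|\hat\theta_t-\theta\|_{\Sigma_t}^2}{C_2\,m\log T},\qquad w_t(\theta,a)=\sqrt{2C_2\,m\log T}\,\|a\|_{\Sigma_t^{-1}},\qquad\Gamma=Cm^2\log^2T .
\]
Corollary~\ref{cor:wass} bounds the additional regret by $CT(m\log^2T\;\W_q(\mu,\nu))^{\alpha_q}$.

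\paragraph{Episodic reinforcement learning.} Consider a Markov decision process with $\mathsf S$ states, $\mathsf A$ actions and $H$ transitions per episode. The initial law and the rewards are known, the total reward lies in $[0,1]$, and the transition kernel $P_\theta$ is unknown. A round is an episode, an action is a policy $\pi$, and the observation is the trajectory. TS is then the posterior sampling algorithm of \cite{osband}. With $x$ ranging over state--action pairs, successive conditioning and Pinsker's inequality give
\[
d(\theta,\theta')^2\le H\max_x\chi^2\big(P_\theta(\cdot|x)\,\|\,P_{\theta'}(\cdot|x)\big).
\]

Let $n_t(x)$ and $\hat P_t$ be the counts and the empirical kernel before episode $t$, and let $\ell=\log(2\mathsf{SA}HT)$. The empirical law $\hat P$ of $n$ draws from a law $P$ on $\mathsf S$ points satisfies $\PP(n\|\hat P-P\|_1^2\ge y)\le2^{\mathsf S}e^{-y/2}$ \cite{weissman}. A union bound over pairs and counts gives (i) for
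\[
s_t(\theta)=\frac1{C_3\,\mathsf S\ell}\max_x\,n_t(x)\|\hat P_t(\cdot|x)-P_\theta(\cdot|x)\|_1^2 ,
\]
with $C_3$ a large absolute constant. Coupling two trajectories until they first differ shows that $|f_\theta(\pi)-f_u(\pi)|\le\E_\theta^\pi\sum_{h\le H}\|P_\theta(\cdot|x_h)-P_u(\cdot|x_h)\|_1$. This gives (ii) with
\[
w_t(\theta,\pi)=\sqrt{2C_3\,\mathsf S\ell}\ \,\E_\theta^\pi\sum_{h\le H}(1\vee n_t(x_h))^{-1/2}.
\]
Over all visits to a given pair, the sum of $1/(1\vee n_t(x))$ is at most $2H+2\log(eHT)$. Jensen's inequality and Cauchy--Schwarz then give (iii) with $\Gamma=C\mathsf S^2\mathsf AH^2\ell^2$. The additional regret is thus at most $CT(\mathsf SH\sqrt{\mathsf A}\,\ell^2\,\W_q(\mu,\nu))^{\alpha_q}$.

\paragraph{Generative priors.} Suppose that $\mu$ and $\nu$ are the laws of $\Phi(\omega)$ and $\hat\Phi(\omega)$ for a common latent variable $\omega$, where $\hat\Phi$ is a learned generator. This is a coupling, so under Assumption~\ref{ass},
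\[
\Reg_T(\mu,\nu)\le\Reg_T(\nu,\nu)+CT\sqrt\Gamma\,\log T\,\big(\E\,d(\Phi(\omega),\hat\Phi(\omega))^2\big)^{1/2}.
\]
The two generators may have disjoint ranges. The construction in Theorem~\ref{thm:sharp} shows that the root mean square error cannot be replaced by the mean error.

\section{Conclusion}

We determined, up to logarithmic factors, how much a singular prior can cost Thompson sampling in Gaussian multi-armed bandits. The loss per round is linear in the $\W_2$ error of the prior, while in $\W_1$ the exponent drops to $2/3$. The same upper bounds hold in linear bandits and episodic reinforcement learning. For an empirical prior with $N$ particles, the loss per round is of order $N^{-2/3}$ for every fixed number of arms.

We have not determined the logarithmic factors or the optimal dependence of the particle bound on $K$. The cell count in Lemma~\ref{lem:sparse} also uses the fact that each arm has its own coordinate, so the number of particles needed in linear bandits and in reinforcement learning remains open.

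\end{document}
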